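Claude

*Autonomous unpublished manuscript*

Article

# Locally Private Discriminant Analysis with a Sparse Covariance Matrix: Minimax Rates for Every Fixed Number of Rounds

**Abstract:** This paper determines how many users and rounds of interaction are needed to learn Fisher's discriminant direction $\Sigma^{-1}\mu$ under local differential privacy. The $p\times p$ matrix $\Sigma$ has at most $s$ nonzero entries per row and eigenvalues bounded away from zero and infinity, and $\|\mu\|\le1$. Each of $n$ users sends one $\epsilon$-private report, where $\epsilon\le1$. Put $N=n\epsilon^2$. For sub-Gaussian data, any fixed number $T$ of rounds and large $p$, the minimax risk is $\min\{1,\,p^2/N+(sp^2/N)^T\}$ up to logarithmic factors, for all $s$ and $N$. The lower bound places no restriction on the form of the reports. For $s=p$ and $\epsilon\le1/2$, the same rate holds for Gaussian data and for linear regression with a well-conditioned Gaussian design. If we only assume $r>2$ bounded moments for each coordinate, and $s\ge C\log p$, the rate is $\min\{1,\,s^{1+2/r}(p^2/N)^{1-2/r}\}$ up to logarithmic factors, whatever the number of rounds.

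**Keywords:** local differential privacy; sparse covariance matrix; discriminant analysis; interaction; minimax lower bound

**MSC:** 62C20; 62H12; 62H30; 68P27

## 1. Introduction

A covariance matrix is usually estimated in order to be used. In discriminant analysis and regression, its inverse is applied to one vector. When the dimension is high, a standard approach is to assume that the matrix is sparse, threshold its entries and substitute the result into the decision rule [1,2].

Wang and Xu [3] made thresholding differentially private in the central and local models. Li and Wang [4] replaced the sub-Gaussian assumption with a moment condition on each coordinate, and used the private estimates in discriminant analysis. They left lower bounds and bounds in expectation open.

This application raises a further question. In the local model, the server can first learn roughly which vector matters, and then ask new users only about that vector. Is one round of covariance estimation the best use of the data? If not, what does each further round gain? This paper answers both questions up to logarithmic factors. The answer depends on which of the two tail assumptions is made.

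### 1.1. Related Work and Our Contributions

In the central model, Kumar et al. [5] showed that private sparse covariance estimation has a polynomial cost in the dimension. Zhang [6] matched their lower bound, in its range of validity, with a multiscale thresholding method.

Smith et al. [7] asked whether local privacy requires interaction, and proved lower bounds for a restricted class of optimization methods. Dagan and Feldman [8] proved unrestricted one-round lower bounds for classification and convex optimization, and left several rounds open. Joseph et al. [9] separated consecutive numbers of rounds for the combinatorial problem of pointer chasing. Interactive and non-interactive protocols have been compared for quadratic functionals [10] and sparse regression [11]; see also [12] for regression with general designs. For non-private distributed optimization, Arjevani and Shamir [13] obtained multi-round lower bounds under a structural assumption on the algorithm. None of these works gives the risk of discriminant analysis or regression as a function of the number of rounds.

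Our contributions, for well-conditioned covariance matrices, large $p$ and one report per user, are as follows.

(i) For sub-Gaussian data, we find the minimax rate $\min\{1,p^2/N+(sp^2/N)^T\}$ for every fixed $T$, up to logarithms. The sparsity $s$ has no effect on the rate with unlimited interaction, but it determines how many rounds are needed to reach that rate.

(ii) For $s=p$ and $\epsilon\le1/2$, we prove the same lower bound for Gaussian data. This gives the $T$-round rate of Gaussian linear regression.

(iii) Under a coordinatewise moment condition and for $s\ge C\log p$, we show that one round is optimal up to logarithms. We also obtain matching bounds, in expectation, for the covariance matrix in spectral norm. This answers the two questions of [4] for the local model, this norm and exact sparsity, in the normalization described in Remark 1.

### 1.2. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Total variation, Kullback–Leibler divergence and mutual information are denoted by TV, KL and $I(\cdot\,;\cdot)$. Throughout, $p\ge3$, $1\le s\le p$, $0<\epsilon\le1$, and
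$$N=n\epsilon^2,\qquad \ell=\log(p+N).$$
Positive constants $c,C,C_0,C_1$ may depend on the fixed parameters $K,M,r$ below. In statements about a fixed number $T$ of rounds, they may also depend on $T$.

### 1.3. Organization of this Paper

Section 2 describes the model. Section 3 gives the algorithms and their error bounds, and Section 4 gives the lower bounds. Section 5 discusses what remains open. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Discriminant Analysis with a Sparse Covariance Matrix

The users hold independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^p$, where $Y$ is uniform, $\mathbb E[X\mid Y]=Y\mu$ and $\operatorname{Cov}(X\mid Y)=\Sigma$. Then $V=YX$ has mean $\mu$ and covariance $\Sigma$. Fix $K\ge M\ge2$.

**Condition (i)** We have $\|\mu\|\le1$. The matrix $\Sigma=(\sigma_{ij})$ has at most $s$ nonzero entries in each row, and its eigenvalues lie in $[1/M,M]$.

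**Condition (ii)** For all $v\in\mathbb R^p$, $\mathbb E\exp\langle v,V-\mu\rangle\le\exp(K^2\|v\|^2/2)$.

**Condition (ii′)** For a fixed $r>2$ and all $i$, $\mathbb E|V_i-\mu_i|^r\le K^r$.

Let $\mathcal P_{\rm sg}(s)$ be the class given by (i) and (ii), and $\mathcal P_r(s)$ the class given by (i) and (ii′). Let $\mathcal G\subset\mathcal P_{\rm sg}(p)$ consist of the laws with $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$. Put $\gamma=1$ under (ii), $\gamma=1-2/r$ under (ii′), and
$$\psi=s^{2-\gamma}(p^2/N)^\gamma .$$

Fisher's direction is $\beta=\Sigma^{-1}\mu$. The loss of a direction $w$ is its shortfall in Fisher's criterion,
$$L(w)=\mu^\top\Sigma^{-1}\mu-\frac{(w^\top\mu)^2}{w^\top\Sigma w}=\min_{x\in\mathbb R}\|xw-\beta\|_\Sigma^2,$$
with $0/0=0$. Thus $L(w)\le M\min\{1,\|w-\beta\|^2\}$.

**Remark 1.** Condition (ii′) with $r>4$ is the type of moment condition used in [4]. That paper also requires $\|X\|=1$. Here each coordinate has variance of order one, as in [1,2], so the signal does not vanish as $p$ grows. In the class $\mathcal G$, the rule $\operatorname{sign}(w^\top X)$ with $w^\top\mu\ge0$ has error probability $\Phi(-\sqrt{\mu^\top\beta-L(w)})$, where $\Phi$ is the standard normal distribution function.

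### 2.2. Local Differential Privacy: Rounds and Two Basic Mechanisms

**Definition 1.** A channel $Q$, with values in a standard Borel space, is $\epsilon$-private if $Q(O\mid x)\le e^\epsilon Q(O\mid x')$ for all records $x,x'$ and all events $O$.

**Definition 2.** A $T$-round protocol divides the users in advance into $T$ groups. In round $t$, each user of group $t$ sends one report through an $\epsilon$-private channel. The channel may depend arbitrarily on the user's index, on public randomness and on the reports of earlier rounds. The output $w$ is a function of the reports and the public randomness.

The minimax risks are
$$R_T(\mathcal P)=\inf_{T\text{-round protocols}}\ \sup_{P\in\mathcal P}\mathbb E L(w),\qquad R_\infty(\mathcal P)=\inf_TR_T(\mathcal P).$$

We use two standard mechanisms. The first estimates $\mathbb E\varphi$, where $\varphi=V_i$ or $\varphi=V_iV_j$, from $m\le n$ users. Put $h=C_0\ell$ under (ii), with $C_0$ large, and $h=(m\epsilon^2/\ell)^{1/r}$ under (ii′). Each user clips $\varphi$ to $[-h,h]$ and sends a random sign whose mean is $\epsilon/(3h)$ times the clipped value. The estimate $\hat\varphi$ is $3h/\epsilon$ times the average sign.

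**Lemma 1.** *This mechanism is $\epsilon$-private. With probability at least $1-(p+N)^{-6}$,*
$$|\hat\varphi-\mathbb E\varphi|\le \operatorname{err}(m):=C_1\big(\ell^3/(m\epsilon^2)\big)^{\gamma/2}.$$

**Lemma 2** ([14])**.** *On the ball $\{x\in\mathbb R^p:\|x\|\le R\}$ there is an $\epsilon$-private channel whose output satisfies $\mathbb E[Z\mid x]=x$ and $\|Z\|\le CR\sqrt p/\epsilon$.*

## 3. Two Locally Private Algorithms

### 3.1. Multilevel Thresholding

The biases of thresholded entries can add up along a row. Algorithm 1 corrects them by measuring a random subset of the entries more precisely.

---

**Algorithm 1** Multilevel LDP-Thresholding

**Input:** $n$ users, $\epsilon,s,K,M$, and $r$ under (ii′).

1. Set $J=\lfloor\log_4s\rfloor$ and $m=\lfloor n/(9p^2\ell)\rfloor$. For each pair $e=(i,i')$ with $i\le i'$, independently draw $J_e\in\{0,\dots,J\}$ with $\mathbb P(J_e\ge j)=4^{-j}$. If $m=0$ or $\sum_e4^{J_e}>6p^2\ell$, return $I_p$.
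2. Estimate each $\mu_i$ by Lemma 1 with $mp$ users, and clip the result to $[-1,1]$. Call it $\bar\mu_i$.
3. For each $e=(i,i')$ and $0\le j\le J_e$, estimate $\mathbb EV_iV_{i'}$ with $4^jm$ new users and subtract $\bar\mu_i\bar\mu_{i'}$. Set the result to zero if its absolute value is at most $\tau_j=3\operatorname{err}(4^jm)$. Call it $\hat\sigma_e^{(j)}$.
4. Form the symmetric matrix $\tilde\Sigma$ with entries
$$\tilde\sigma_e=\hat\sigma_e^{(0)}+\sum_{j=1}^{J_e}4^j\big(\hat\sigma_e^{(j)}-\hat\sigma_e^{(j-1)}\big).$$
5. Clip the eigenvalues of $\tilde\Sigma$ to $[1/M,M]$ and **return** the resulting matrix $\hat\Sigma$.

---

At most $mp^2(1+8\ell)\le n$ users are needed. Each sends one private bit, and all the bits are sent in one round.

**Theorem 1.** *Under Condition (i) and either (ii) or (ii′), Algorithm 1 satisfies $\|\hat\Sigma-\Sigma\|^2\le C\ell^6\psi$ with probability at least $1-C(p+N)^{-2}$. Moreover, $\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\ell^6\psi$.*

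**Remark 2.** The usual row-sum analysis of a single threshold gives $s^2$ in place of $s^{2-\gamma}$. The idea of combining random thresholding at several scales with matrix concentration is due to Zhang [6], who used it in the central model. The telescoping sum in Step 4 is the debiasing device of Rhee and Glynn [15].

### 3.2. Refinement over Several Rounds

Algorithm 2 uses $\hat\Sigma$ as a preconditioner, as in classical iterative refinement and approximate Newton methods [16].

---

**Algorithm 2** $T$-Round LDP-Discriminant

**Input:** the input of Algorithm 1 and $T$, with $T=1$ under (ii′).

1. In round 1, run Algorithm 1 on $\lfloor n/2\rfloor$ users. Set $w_0=0$ and $\hat\mu=0$. Put $h=C_0\ell$ under (ii) and $h=(N/p^2)^{1/(r+2)}$ under (ii′).
2. In round $t=1,\dots,T$, each of $\lfloor n/(2T)\rfloor$ new users computes $G=V(1-\langle V-\hat\mu,w_{t-1}\rangle)$. The user releases $G\,\mathbf 1\{\|G\|\le h\sqrt p\}$ by Lemma 2. Let $\hat g_t$ be the average report, or zero if the group is empty.
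3. After round $t$, let $w_t$ be the projection of $w_{t-1}+\hat\Sigma^{-1}\hat g_t$ onto the ball of radius $M$. After round 1, also replace $\hat\mu$ by the projection of $\hat g_1$ onto the unit ball.
4. **Return** $w_T$.

---

**Theorem 2.** *The output of Algorithm 2 satisfies the following bounds.*

*(i) On $\mathcal P_{\rm sg}(s)$, for each fixed $T$,*
$$\mathbb E\|w_T-\beta\|^2\le C\Big[\frac{\ell^2p^2}{N}+\Big(\frac{\ell^6sp^2}{N}\Big)^T\Big].$$

*(ii) On $\mathcal P_{\rm sg}(s)$, with $\hat\Sigma$ replaced by $MI_p$ and $T=\lceil M^2\ell\rceil$, we have $\mathbb E\|w_T-\beta\|^2\le C\ell^3p^2/N$.*

*(iii) On $\mathcal P_r(s)$, we have $\mathbb E\|w_1-\beta\|^2\le C\ell^6\psi$.*

## 4. Lower Bounds

### 4.1. Sub-Gaussian and Gaussian Data

The following is the main result.

**Theorem 3.** *Fix $T\ge1$. There are $c,C>0$ such that the following hold for all $p\ge C$ and all $n$.*

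*(i) For every $s$, both $R_\infty(\mathcal P_{\rm sg}(s))$ and $R_\infty(\mathcal G)$ are at least $c\min\{1,p^2/N\}$.*

*(ii) If $s\ge C\log p$, then $R_T(\mathcal P_{\rm sg}(s))\ge c\min\{1,(sp^2/N)^T\}$.*

*(iii) If $\epsilon\le1/2$, then $R_T(\mathcal G)\ge c\min\{1,(p^3/N)^T\}$.*

Part (i) is the known cost of private mean estimation [17], stated for our loss. If $s<C\log p$, it implies the bound in (ii) up to a logarithm. Theorems 2 and 3 therefore give, for all $s$ and up to powers of $\ell$,
$$R_T(\mathcal P_{\rm sg}(s))\asymp\min\Big\{1,\ \frac{p^2}{N}+\Big(\frac{sp^2}{N}\Big)^T\Big\}.\tag{1}$$

**Remark 3.** Let $s\asymp p^a$ and $N\asymp p^2s^b$, with fixed $0<a\le1$ and $b>0$. The risk with unlimited interaction is $s^{-b+o(1)}$. If $b>1$, then exactly $\lceil b/(b-1)\rceil$ rounds are needed to attain this exponent, and each round up to that number improves the risk by a power of $p$. If $b\le1$, no fixed number of rounds is even consistent, although $O(\log p)$ rounds attain the optimal exponent.

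**Remark 4.** The hard covariance matrix is a chain of random sparse blocks. Half of the users carry the odd links and the others carry the even links. This division appears in [13] and in pointer chasing [18]. Lemma A4 shows that arbitrary reports advance along the chain by only one link per round, even though they reveal some information about every link. For Gaussian data, every user carries all the links. We then disclose auxiliary samples that allow each report to be divided, approximately, between the two sides.

**Corollary 1.** *Consider the regression model $Y=\langle b,X\rangle+\zeta$. Here $X$ is centered Gaussian with an unknown covariance whose eigenvalues lie in $[1/M,M]$, $\|b\|\le1$, and $\zeta$ is independent centered Gaussian noise of variance at most one. For fixed $T$, $p\ge C$ and $\epsilon\le1/2$, the $T$-round minimax value of $\mathbb E\|\hat b-b\|^2$ lies between $c$ and $C\ell^{6T}$ times $\min\{1,p^2/N+(p^3/N)^T\}$.*

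### 4.2. Data with Bounded Coordinatewise Moments

**Theorem 4.** *Fix $r>2$. There are $c,C>0$ such that, if $C\log p\le s\le p$, then*
$$R_\infty(\mathcal P_r(s))\ge c\min\big\{1,\ s^{1+2/r}(p^2/N)^{1-2/r}\big\}.$$
*The same lower bound holds for the minimax value of $\mathbb E\|\hat\Sigma-\Sigma\|^2$ over $\mathcal P_r(s)$, with any number of rounds.*

**Remark 5.** Theorems 1 and 2(iii) match these bounds in one round, up to $\ell^6$. Thus, under Condition (ii′), the strategy of [4], which estimates $\Sigma$ once and substitutes it, is optimal when used with multilevel thresholding. Interaction does not help because Condition (ii′) allows $\langle V,w\rangle$ to have heavy tails in the relevant direction $w$.

## 5. Discussion

We have found the minimax rate of locally private discriminant analysis with a sparse, well-conditioned covariance matrix, for every fixed number of rounds and up to logarithms. Under sub-Gaussian tails it is given by (1). Under coordinatewise moment bounds and $s\ge C\log p$, it does not depend on the number of rounds.

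Several questions remain. We have not determined the logarithmic factors or the dependence on a growing $T$ or $M$. The lower bound for general $s$ uses a mixture of two Gaussian laws; for a single Gaussian law we prove it only for $s=p$. Approximate sparsity, and protocols in which one user reports repeatedly, are not treated.

## Appendix A

**Proof of Lemma 1.** The likelihood ratio of the channel is at most $(1+\epsilon/3)/(1-\epsilon/3)\le e^\epsilon$. By Hoeffding's inequality, $\hat\varphi$ is within $Ch\sqrt{\ell/(m\epsilon^2)}$ of its mean with the stated probability. Under (ii), $\varphi$ is sub-exponential, so the clipping bias is at most $C/(p+N)\le C(m\epsilon^2)^{-1/2}$. Under (ii′), $\mathbb E|\varphi|^{r/2}\le C$, so the bias is at most $Ch^{1-r/2}$. Substituting $h$ gives the claim. □

**Proof of Theorem 1.** Always $\|\hat\Sigma-\Sigma\|\le M$. If $m=0$, then $\ell^6\psi\ge c$ and there is nothing to prove. Otherwise,
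$$\tau_j=2^{-\gamma j}\tau_0,\qquad \tau_0^2\le C(\ell^4p^2/N)^\gamma.$$
We have $4^{J_e}\le s$ and $\mathbb E4^{J_e}\le J+1\le2\ell$. Since $e^x\le1+2x$ on $[0,1]$, it follows that $\mathbb E\exp(\sum_e4^{J_e}/s)\le\exp(4p^2\ell/s)$. Hence Step 1 stops the algorithm with probability at most $e^{-2p\ell}$.

For the analysis, generate the estimates of all levels $j\le J$, independently of the $J_e$. By Lemma 1 and $mp\ge4^Jm$, with probability $1-C(p+N)^{-2}$ every estimate in Step 3 is within $\tau_j$ of $\sigma_e$ before thresholding. Fix such estimates. Then
$$|\hat\sigma_e^{(j)}-\sigma_e|\le2\tau_j,\qquad\hat\sigma^{(j)}_e=0\ \text{ if }\sigma_e=0.$$
Only the $J_e$ remain random. The entries $\tilde\sigma_e$ are independent, vanish outside the support of $\Sigma$, and have means $\hat\sigma_e^{(J)}$.

Put $\tau=\tau_0s^{(1-\gamma)/2}$. Summing along rows gives $\|\mathbb E\tilde\Sigma-\Sigma\|\le2s\tau_J\le4\tau\sqrt s$. Also,
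$$|\tilde\sigma_e-\hat\sigma_e^{(0)}|\le6\tau_0\sum_{j=1}^{J_e}2^{(2-\gamma)j}\le12\tau2^{J_e}.$$
Thus $\tilde\Sigma-\mathbb E\tilde\Sigma$ is a sum of independent centered symmetric matrices of norm at most $R=24\tau\sqrt s$. The sum of their second moments is diagonal, with norm at most $v=288\tau^2s\ell$.

The matrix Bernstein inequality [19] bounds the probability that such a sum has norm above $x$ by $2p\exp\{-x^2/(2v+2Rx/3)\}$. Taking $x=C\tau\sqrt s\,\ell$ gives $\|\tilde\Sigma-\Sigma\|^2\le C\ell^6\psi$ with the required probability. By Weyl's inequality, Step 5 at most doubles the error. The bound in expectation follows because $(p+N)^{-2}\le\psi$. □

**Proof of Theorem 2.** Since $\|w_T-\beta\|\le2M$, we may assume that the claimed bound is small. In particular, $N\ge p^2$ and the groups are nonempty. Put $\xi_t=\hat g_t-(\mu-\Sigma w_{t-1})$. As $\|\beta\|\le M$,
$$\|w_t-\beta\|\le\|I_p-\hat\Sigma^{-1}\Sigma\|\,\|w_{t-1}-\beta\|+M\|\xi_t\|.\tag{A1}$$
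Given the past,
$$\mathbb EG=\mu-\Sigma w_{t-1}+\mu\langle\hat\mu-\mu,w_{t-1}\rangle,$$
and the last term vanishes for $t=1$.

Under (ii), each $G_i$ has $L^q$ norm at most $Cq$ for $q\ge2$. By Minkowski's inequality, so does $\|G\|/\sqrt p$. The truncation bias is therefore at most $C\sqrt p/(p+N)$. Lemma 2 and $\|\hat\mu-\mu\|\le\|\xi_1\|$ give
$$\mathbb E\|\xi_t\|^2\le CT\ell^2p^2/N,$$
with $C$ independent of $T$. On the event of Theorem 1, the first factor in (A1) is at most $C\ell^3\sqrt\psi\le1/2$. Iterating proves (i). For $\hat\Sigma=MI_p$, that factor is at most $1-M^{-2}$, and iterating in $L^2$ proves (ii).

Under (ii′), $\mathbb P(\|V\|>h\sqrt p)\le Ch^{-r}$. Since $\mathbb E\langle v,V\rangle^2\le M+1$ for unit $v$, the Cauchy–Schwarz inequality bounds the squared truncation bias by $Ch^{-r}$. Thus
$$\mathbb E\|\xi_1\|^2\le C(h^{-r}+h^2p^2/N)\le C(p^2/N)^{r/(r+2)}\le C\psi .$$
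Together with (A1) and Theorem 1, this proves (iii). □

In the proofs of Theorems 3 and 4, we take $X=YV$ with $Y$ independent of $V$. A private channel on $(Y,X)$ is then a private channel on $V$. We need four lemmas. The first uses Marton's sequential coupling [20].

**Lemma A1.** *Let $\theta$ have independent, finitely valued coordinates, and let $\Pi$ have law $\mathsf P_\theta$ given $\theta$. Let $\theta^{(e)}$ be $\theta$ with coordinate $e$ resampled. Let $U$ be a subvector of $\theta$, and $H$ a function of $\Pi$ and the other coordinates. One can construct $U'$ from $(U,H)$ and fresh randomness so that $U'$ has the law of $U$, is independent of $H$, and*
$$\mathbb E\,\#\{e:U_e\ne U'_e\}\le\sum_{e\text{ in }U}\mathbb E\,\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta^{(e)}}).\tag{A2}$$

**Proof.** Given $H$, proceed through the coordinates in order. At step $e$, couple the law of $U_e$ given $(H,U_{<e})$ maximally with its prior law. This defines a joint law of $(U,U')$ given $H$, under which $U'$ has the prior law. Draw $U'$ from its conditional law given $(U,H)$.

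The probability that $U_e\ne U'_e$ is the distance in total variation between the joint law of $U_e$ and $(H,U_{<e})$ and the product of their laws. This distance can only increase if $(H,U_{<e})$ is replaced by $(\Pi,\theta_{-e})$. The resulting product law is obtained by drawing $\Pi$ from $\mathsf P_{\theta^{(e)}}$. Convexity gives (A2). □

For a law $P$ and alternatives $P_e$, define
$$\Gamma=\sup_{|h|\le1}\sum_e\Big(\int h\,d(P_e-P)\Big)^2.$$
If the functions $dP_e/dP-1$ are orthogonal in $L^2(P)$, Bessel's inequality gives $\Gamma\le\max_e\chi^2(P_e\|P)$. Applying a common Markov kernel does not increase $\Gamma$. Mixing each law, with weight $\rho$, into a fixed law multiplies $\Gamma$ by $\rho^2$. The next lemma is a standard contraction argument; see [14,21].

**Lemma A2.** *Suppose that the records are independent, and that for each user the quantity above is at most $\Gamma$. For any protocol, the corresponding transcript laws satisfy $\sum_e\mathrm{KL}(\mathsf P\|\mathsf P_e)\le CN\Gamma$. With $D$ alternatives, $\sum_e\mathrm{TV}(\mathsf P,\mathsf P_e)\le C\sqrt{DN\Gamma}$.*

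**Proof.** Condition on the past. The next channel has a density $q(z\mid v)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\nu=Q(\cdot\mid0)$, so $|q-1|\le2\epsilon$. The report densities therefore satisfy
$$f_e\ge\tfrac18,\qquad f_e(z)-f(z)=\int h_z\,d(P_e-P),\qquad|h_z|\le4\epsilon,\tag{A3}$$
where $h_z$ does not depend on $e$. Hence
$$\sum_e\mathrm{KL}(f\|f_e)\le8\int\sum_e(f_e-f)^2d\nu\le128\epsilon^2\Gamma.$$
Apply the chain rule, in which the past has the same law $\mathsf P$ for every $e$. The last claim follows from the Pinsker and Cauchy–Schwarz inequalities. □

**Lemma A3.** *Let $P$ be Gaussian with covariance at least $I_p/4$. For distinct pairs $e=\{i,j\}$ with $i\ne j$, obtain $P_e$ by changing the covariance of coordinates $i$ and $j$ by at most $\alpha\le1/8$. Then $\Gamma\le C\alpha^2$ and $\mathrm{KL}(P\|P_e)\le C\alpha^2$.*

**Proof.** By removing a common independent Gaussian summand, it suffices to treat $P=\mathcal N(0,I_p/4)$. The function $dP_e/dP-1$ depends only on $(x_i,x_j)$ and integrates to zero in each variable separately. These functions are therefore orthogonal. If the new correlation is $\varrho$, then $|\varrho|\le4\alpha\le1/2$, and both $\chi^2(P_e\|P)$ and $\mathrm{KL}(P\|P_e)$ are at most $\varrho^2/(1-\varrho^2)$. □

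**The random chain.** Put $d=\lfloor p/(T+1)\rfloor$, and let $C\log d\le k\le d$. The parameter $\theta=(U_1,\dots,U_{T+1})$ has independent entries. The vector $U_1$ is uniform on $\{\pm d^{-1/2}\}^d$. For $t\ge2$, $U_t$ is a $d\times d$ matrix. Each of its entries is zero with probability $1-k/d$, and is otherwise uniform on $\{\pm1/(8\sqrt k)\}$.

Call such a matrix *regular* if its norm is at most $1/2$ and each row and column has at most $2k$ nonzero entries. We use the following case of [22, Corollary 3.12]. If a symmetric $m\times m$ matrix has independent, symmetrically distributed entries in $[-1,1]$, with variances summing to at most $k$ in each row, then its norm exceeds $3\sqrt k+x$ with probability at most $me^{-cx^2}$. Apply this to the symmetric dilation of $8\sqrt kU_t$ with $x=\sqrt k$, and apply Chernoff's bound to the row and column counts. It follows that $U_t$ is regular with probability at least $1-1/d$.

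For $t\ge2$, put $\bar U_t=U_t$ if $\|U_t\|\le1$ and each row and column has at most $3k$ nonzero entries. Otherwise put $\bar U_t=0$. Let $\bar U_1=U_1$. If one entry of a regular matrix is changed, this operation still leaves the matrix unchanged. Define
$$u_0=1,\qquad u_t=\bar U_tu_{t-1}.$$

For $t\ge2$, we have $\mathbb E\|U_t\|_F^2=d/64$ and $\mathbb E\|U_t\|_F^4\le2(d/64)^2$. By the Cauchy–Schwarz inequality, $\mathbb E\|\bar U_t\|_F^2\ge d/128$ for $d\ge8$. The law of $\bar U_t$ is invariant under signed permutations of rows and of columns, so $\mathbb E\bar U_t^\top\bar U_t$ and $\mathbb E\bar U_txx^\top\bar U_t^\top$ are multiples of $I_d$. Consequently, for every $t\ge1$ and fixed $\|x\|\le1$,
$$\mathbb E\,\bar U_txx^\top\bar U_t^\top\preceq I_d/d,\qquad\mathbb E\|u_{T+1}\|^2\ge128^{-T}.\tag{A4}$$

Let $[t]$ be the parity of $t$, and put $\theta^a=(U_t:[t]=a)$ for $a\in\{0,1\}$. An *experiment* is a joint law of $\theta$, independent public randomness $\omega$, and messages $Z_t^0,Z_t^1$ for $0\le t\le T$. Let $\Pi_t$ consist of $\omega$ and all messages up to time $t$, with $\Pi_{-1}=\omega$. The experiment is *separable* if, given $(\theta,\Pi_{t-1})$, the two messages at time $t$ are independent and the law of $Z_t^a$ depends only on $(\theta^a,\Pi_{t-1})$.

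**Lemma A4.** *Let $\mathbb P$ be an experiment with $\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\Delta$ for some separable experiment $\mathbb P^\circ$. Assume that $\Delta=0$ or $k=d$. Let $S_t$ be the right side of (A2) under $\mathbb P$, for $U=U_t$ and $\Pi=\Pi_{t-1}$. Then every function $\hat w$ of $\Pi_T$ with $\|\hat w\|\le1$ satisfies*
$$\mathbb E\langle\hat w,u_{T+1}\rangle^2\le\frac Cd\Big(1+\Delta+S_1+\sum_{t=2}^{T+1}\frac{S_t}k\Big).$$

**Proof.** *Step 1: Copies of the links.* For $1\le t\le T+1$, put
$$H_t=(U_1,\dots,U_{t-2},\ \Pi_{t-2},\ Z_{t-1}^{[t]}).$$
Construct $U_t'$ from $(U_t,H_t)$ by Lemma A1, using independent seeds $\xi_t$. Put $D_t=\bar U_t-\bar U'_t$, so that $\|D_t\|\le2$. A matrix of norm at most one has squared Frobenius norm at most $d$, and each link is irregular with probability at most $1/d$. Hence
$$\mathbb E\|D_1\|^2\le4S_1/d,\qquad\mathbb E\|D_t\|_F^2\le S_t/(16k)+2\quad(t\ge2).\tag{A5}$$

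Let $u'_0=1$ and $u'_t=\bar U'_tu'_{t-1}$. From $u_t-u_t'=\bar U_t(u_{t-1}-u'_{t-1})+D_tu'_{t-1}$, we obtain
$$|\langle\hat w,u_{T+1}\rangle|\le\|D_1\|+\sum_{t=1}^{T+1}\|D_{t+1}\bar U'_tu'_{t-1}\|,\qquad D_{T+2}:=\hat w^\top.\tag{A6}$$

*Step 2: Each copy is nearly independent of the factors beside it.* Put $W_t=(U_{t+1},H_{t+1})$ for $t\le T$, and $W_{T+1}=(U_1,\dots,U_T,\Pi_T)$. Let $a=[t]$. Then $W_t$ consists of $H_t$ and
$$U_{t-1},\quad U_{t+1},\quad Z_{t-1}^{1-a},\quad Z_t^{1-a},$$
where variables with indices out of range are omitted.

Under $\mathbb P^\circ$, the likelihood of the messages in $H_t$ is a function of $\theta^0$ times a function of $\theta^1$. Hence $\theta^0$ and $\theta^1$ are independent given $H_t$. The four listed variables can be generated from $H_t$, $\theta^{1-a}$ and fresh randomness. Therefore $U_t$ and $W_t$ are independent given $H_t$ under $\mathbb P^\circ$. Conditional mutual information is at most the divergence to any law with this conditional independence, so under $\mathbb P$,
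$$I(U_t;W_t\mid H_t)\le\Delta.$$

The pair $(D_{t+1},u'_{t-1})$ is a function of $W_t$ and the seeds other than $\xi_t$. The copy $U'_t$ is a function of $(U_t,H_t,\xi_t)$ and is independent of $H_t$. Data processing gives
$$I(U'_t;D_{t+1},u'_{t-1})\le I(U'_t;W_t)=I(U'_t;W_t\mid H_t)\le\Delta.\tag{A7}$$

*Step 3: One term of the sum.* We claim that
$$\mathbb E\|D_{t+1}\bar U'_tu'_{t-1}\|^2\le\big(2\,\mathbb E\|D_{t+1}\|_F^2+16\Delta\big)/d.\tag{A8}$$
If $\Delta=0$, this follows from (A4) and (A7).

Suppose that $k=d$. Fix $\|x\|\le1$ and $\|D\|\le2$. The entries of $U'_t$ are independent signs of size at most $d^{-1/2}$, so $\mathbb E\exp\langle v,U'_tx\rangle\le\exp(\|v\|^2/(2d))$. With an independent standard Gaussian vector $g$,
$$\mathbb Ee^{d\|DU'_tx\|^2/16}=\mathbb Ee^{\sqrt{d/8}\,\langle g,DU'_tx\rangle}\le\mathbb Ee^{\|D^\top g\|^2/16}\le e^{\|D\|_F^2/8}.$$
The same bound holds with $\bar U'_t$, since $\|D\bar U'_tx\|\le\|DU'_tx\|$. Now use the inequality $\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F$. Take $P$ to be the joint law in (A7), $Q$ the product of its two marginals, and
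$$F=d\|D_{t+1}\bar U'_tu'_{t-1}\|^2/16-\|D_{t+1}\|_F^2/8.$$
This gives (A8). Combining (A5), (A6) and (A8) proves the lemma. □

We also use the following consequence of the definition of $L$. For a set $S$ of coordinates, put $\hat w=w_S/\|w_S\|$, or $\hat w=0$ if $w_S=0$. Then
$$L(w)\ge M^{-1}\delta_w(\beta_S)^2,\qquad\delta_w(x):=\big(\|x\|^2-\langle\hat w,x\rangle^2\big)^{1/2}.\tag{A9}$$
The function $\delta_w$ is the distance to the span of $w_S$, so it is a seminorm bounded by $\|\cdot\|$.

**Proof of Theorem 3.** Let $\eta\le1/16$ be a small constant depending on $T$. Take $p$ large enough that $\eta d\ge1$.

(i) Let $V\sim\mathcal N(bu,I_p)$, where $u$ is uniform on $\{\pm p^{-1/2}\}^p$ and $b^2=\min\{1,\eta^2p^2/N\}$. The likelihood ratios for changing one sign depend on distinct independent coordinates. Hence $\Gamma\le e^{4b^2/p}-1\le Cb^2/p$.

By Lemma A2, the right side of (A2) is at most $Cb\sqrt N\le C\eta p$. Lemma A1 gives a copy $u'$ that is independent of the transcript and satisfies $\mathbb E\|u-u'\|^2\le C\eta$. With $S=\{1,\dots,p\}$, it follows that $\mathbb E\langle\hat w,u\rangle^2\le C\eta+2/p\le1/2$. Thus $\mathbb EL(w)\ge b^2/2$, for any number of rounds.

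*Construction for (ii) and (iii).* Use the random chain, with $k=\min\{d,(s-1)/6\}$ in (ii) and $k=d$ in (iii). Define $\lambda>0$ by
$$\lambda^2=\min\{\eta^2,\eta^3kd^2/N\}.$$
Divide the first $(T+1)d$ coordinates into $T+1$ blocks of size $d$. Let $A^a$ be the symmetric $p\times p$ matrix with $\bar U_t$ in block $(t,t-1)$ for each $t\ge2$ with $[t]=a$, the transposes in the opposite blocks, and zeros elsewhere. Then $\|A^a\|\le1$. Put
$$\Sigma=I_p+\lambda(A^0+A^1),\qquad\mu=(U_1/4,0,\dots,0).$$
Each row of $\Sigma$ has at most $\min\{p,6k+1\}$ nonzero entries, and the eigenvalues lie in $[7/8,9/8]$. Hence Condition (i) holds.

Let $S$ be block $T+1$. The first $T$ terms of the Neumann series for $\Sigma^{-1}\mu$ vanish on $S$, so
$$\big\|\beta_S-\tfrac14(-\lambda)^Tu_{T+1}\big\|\le\tfrac14\sum_{j>T}(2\lambda)^j\le\tfrac14\lambda^T2^{T+2}\eta.$$

In each case we will embed the protocol in an experiment to which Lemma A4 applies, with
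$$\Delta\le C\eta d,\qquad S_1\le C\sqrt\eta\,d,\qquad S_t\le C\sqrt\eta\,kd\quad(t\ge2).\tag{A10}$$
The constants here do not depend on $\eta$. Lemma A4, (A4) and (A9) then give
$$\sqrt{\mathbb EL(w)}\ge\frac{\lambda^T}{4\sqrt M}\Big(128^{-T/2}-C\eta^{1/4}-2^{T+2}\eta\Big).$$
For small $\eta$, this yields $\mathbb EL(w)\ge c\lambda^{2T}$, which is the claimed bound in both cases.

We first reduce the last bound in (A10) to a divergence estimate. Let $\theta[e]$ be $\theta$ with entry $e$ of $U_t$ replaced by a uniform nonzero value. The pair $(\theta,\theta^{(e)})$ is exchangeable, and its members differ only if one of them is nonzero at $e$. Therefore
$$S_t\le\frac{2k}d\,\mathbb E\sum_e\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta[e]}).$$
This bound involves only insertions at uniformly weighted positions, a device from adaptive sensing [23]. Suppose that, whenever $U_t$ is regular, the laws of the full transcript satisfy
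$$\sum_e\mathrm{KL}(\mathsf P_\theta\|\mathsf P_{\theta[e]})\le C\eta d^2.\tag{A11}$$
There are $d^2$ entries, and $U_t$ is irregular with probability at most $1/d$. Pinsker's inequality then gives $S_t\le(2k/d)(C\sqrt\eta\,d^2+d)\le C\sqrt\eta\,kd$. It remains to bound $\Delta$ and $S_1$ and to prove (A11).

(ii) Let $V$ have the law $(P^0+P^1)/2$, where
$$P^0=\mathcal N(0,\ I_p+2\lambda A^0),\qquad P^1=\mathcal N(2\mu,\ I_p+2\lambda A^1-2\mu\mu^\top).$$
The mixture has mean $\mu$ and covariance $\Sigma$. Both component covariances lie between $\frac34I_p$ and $\frac98I_p$. Hence
$$\mathbb Ee^{\langle v,V-\mu\rangle}\le\cosh\langle v,\mu\rangle\,e^{9\|v\|^2/16}\le e^{\|v\|^2},$$
and Condition (ii) holds.

Include each user's component label in $\omega$. Let $Z_t^a$ be the reports in round $t$ from users with label $a$, and let $Z_0^a$ be empty. Since $P^a$ depends only on $\theta^a$, this experiment is separable. Thus $\Delta=S_1=0$.

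If $U_t$ is regular, passing to $\theta[e]$ changes one off-diagonal pair in the covariance of $P^{[t]}$ by at most $\lambda/(2\sqrt k)$. Apply Lemmas A2 and A3 conditionally on the labels. They bound the sum in (A11) by $CN\lambda^2/k\le C\eta d^2$. This proves (ii).

(iii) Now let
$$P^0=\mathcal N(0,\ I_p/2+\lambda A^0),\qquad P^1=\mathcal N(\mu,\ I_p/2+\lambda A^1).$$
The law of $V$ is their convolution $\mathcal N(\mu,\Sigma)$. Put $m_0=\lceil\eta d/\lambda^2\rceil$ and $m_1=\lceil\eta d\rceil$. Let $Z_0^a$ consist of $m_a$ auxiliary independent samples from $P^a$, with empirical law $\hat P^a$. Give each user an independent uniform label $a\in\{0,1\}$, and include the labels in $\omega$. The protocol chooses its channels from its own randomness and the earlier reports, without using the labels or the auxiliary samples.

For a channel with density $q$ with respect to $\nu=Q(\cdot\mid0)$, write
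$$F(P,P')(z)=\iint q(z\mid v+v')\,P(dv)P'(dv'),$$
and put
$$f=F(P^0,P^1),\quad g_0=F(P^0,\hat P^1),\quad g_1=F(\hat P^0,P^1),\quad\hat f=F(\hat P^0,\hat P^1).$$
Define two experiments by giving the report of a user with label $a$ the density
$$f+g_a-g_{1-a}\quad\text{under }\mathbb P,\qquad\qquad2g_a-\hat f\quad\text{under }\mathbb P^\circ.$$
Reports in one round are conditionally independent, and $Z_t^a$ collects those with label $a$.

By privacy, any two of $f,g_0,g_1,\hat f$ have ratio at most $e^\epsilon$ almost everywhere. Since $\epsilon\le1/2$, both displayed functions are at least $(2e^{-\epsilon}-1)e^{-\epsilon}>1/8$. They integrate to one, so they are densities. The experiment $\mathbb P^\circ$ is separable, because $2g_a-\hat f$ depends on $\theta$ only through $P^a$.

Under $\mathbb P$, averaging over a user's label gives exactly $f$, and no other report density involves that label. Hence the reports have the same joint law with $\theta$ as in the original protocol. Moreover, given $\theta$, the reports and the chosen channels are independent of the auxiliary samples.

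For either label, the two densities differ by
$$f-g_0-g_1+\hat f=F(\hat P^0-P^0,\ \hat P^1-P^1).$$
Fix $\theta$, the channel and $z$. The right side is the average, over $m_0m_1$ pairs of samples, of the function $q(z\mid v+v')-1$ centered in each of its two arguments. These terms are uncorrelated, and each has second moment at most $4\epsilon^2$. The mean square of the difference is therefore at most $4\epsilon^2/(m_0m_1)$. By the chain rule,
$$\mathrm{KL}(\mathbb P\|\mathbb P^\circ)\le\frac{32N}{m_0m_1}\le\frac{32N\lambda^2}{\eta^2d^2}\le32\eta d.$$

Changing one sign of $U_1$ moves $\mu$ by $1/(2\sqrt d)$. The resulting divergence between the laws of $\Pi_0$ is at most $m_1/(2d)\le\eta$. Hence $S_1\le\sqrt\eta\,d$.

Finally, let $U_t$ be regular. By Lemma A3, the auxiliary samples contribute at most $Cd^2m_0\lambda^2/d\le C\eta d^2$ to (A11). A report density under $\mathbb P$ depends on $P^{[t]}$ only through $f$ and $g_{[t]}$, so it satisfies (A3) with $P=P^{[t]}$. The proof of Lemma A2 uses only (A3). Hence the reports contribute at most $CN\lambda^2/d\le C\eta d^2$. This proves (A11), and with it (iii). □

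**Proof of Corollary 1.** For the upper bound, apply Algorithm 1 to $X$ with $s=p$, and use $G=X(Y-\langle X,w_{t-1}\rangle)$ in Algorithm 2. This vector has sub-exponential coordinates and mean $\operatorname{Cov}(X)(b-w_{t-1})$, so the proof of Theorem 2(i) applies.

For the lower bound, take $(\mu,\Sigma)$ from the proof of Theorem 3(i) or 3(iii). Let $Y\sim\mathcal N(0,1)$ and $X\mid Y\sim\mathcal N(Y\mu,\Sigma)$. This is an admissible regression model, with design covariance $\Sigma+\mu\mu^\top$ and coefficient $\beta/(1+\mu^\top\beta)$. Since $\mu^\top\beta\le1$, the squared error of an estimate $w$ is at least $L(w)/(4M)$.

In the proof of (i), the centered likelihood ratios are orthogonal conditionally on $Y$, and $\Gamma\le\mathbb Ee^{4\|\mu\|^2Y^2/p}-1\le C\|\mu\|^2/p$. In the proof of (iii), let $P^0$ and $P^1$ be the laws of $(0,E^0)$ and $(Y,Y\mu+E^1)$, with independent $E^a\sim\mathcal N(0,I_p/2+\lambda A^a)$. Lemma A3 still applies by data processing. The bound on $S_1$ is unchanged because $\mathbb EY^2=1$. No other step is affected. □

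**Proof of Theorem 4.** Put $k=\lfloor s/3\rfloor$, $B=\lfloor p/(2k)\rfloor$ and $d=Bk$, so that $p/4\le d\le p/2$. The parameter consists of independent pairs $\theta_i=(x_i,b_i)$ for $i\le d$. Here $x_i$ equals $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and $b_i$ is independently uniform on $\{1,\dots,B\}$. Put $u=x/\sqrt d$.

Let $\xi_1,\dots,\xi_B$ be independent uniform signs. Given these, let $\zeta_1,\dots,\zeta_d$ be independent signs with means $x_i\xi_{b_i}/2$. Define $W\in\mathbb R^p$ as follows. Its first $d$ coordinates list each $\xi_b$ exactly $k$ times. The next $d$ coordinates, which form the set $S$, are the $\zeta_i$. The rest are zero.

Let $\mu$ equal $d^{-1/2}$ on the first $d$ coordinates and zero elsewhere, and put
$$V=\mu+E+hRW.$$
Here $E$ is a uniform sign vector, $R$ is Bernoulli with mean $\rho$, and $E,R,W$ are independent. For a small constant $\eta$, choose
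$$\rho^2=\min\{1,\eta^2dB/N\},\qquad h^2=\min\{\rho^{-2/r},1/(72\rho k)\},\qquad\lambda=\rho h^2k.$$
Then $\lambda=\min\{k\rho^\gamma,1/72\}$, so $\lambda^2\ge c\min\{1,\psi\}$. Each $V_i-\mu_i$ has $L^r$ norm at most $2$, and $\Sigma=I_p+\rho h^2\,\mathbb EWW^\top$.

Let $\mathcal E$ be the event that each value occurs at most $2k$ times among the $b_i$. By Chernoff's bound, $\mathbb P(\mathcal E)\ge1-1/d$. On $\mathcal E$, each row of $\Sigma$ has at most $3k\le s$ nonzero entries and $\|\Sigma-I_p\|\le3\lambda$. The law then belongs to $\mathcal P_r(s)$, and
$$(\Sigma\mu)_S=\lambda u/2,\qquad\|\beta_S+\lambda u/2\|\le9\lambda^2.\tag{A12}$$

Fix any $\theta$ and a sign $y$. For each $i$ with $x_i=0$ and each $b$, let $\theta[i,y,b]$ replace $\theta_i$ by $(y,b)$. The likelihood ratio for $(\xi,\zeta)$ is $1+y\xi_b\zeta_i/2$, and these products $\xi_b\zeta_i$ are orthonormal. Hence $\Gamma\le\rho^2/4$.

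Compare both $\theta$ and $\theta^{(i)}$ with the parameter in which $x_i$ is set to zero. Since $x_i$ is zero with probability one half, the triangle inequality and Lemma A2 give
$$\sum_i\mathbb E\,\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta^{(i)}})\le\frac1B\sum_{y=\pm1}\mathbb E\sum_{i:x_i=0}\sum_b\mathrm{TV}(\mathsf P_\theta,\mathsf P_{\theta[i,y,b]})\le\frac CB\sqrt{dBN\rho^2}\le C\eta d.$$

Lemma A1 gives a copy $u'$ that is independent of the transcript and satisfies $\mathbb E\|u-u'\|^2\le C\eta$. Thus $\mathbb E\langle\hat w,u\rangle^2\le C\eta+1/d$ for every output $w$. The assumption $C\log p\le s\le p$ makes $d$ large. Since $\mathbb E\|u\|^2=1/2$ and $\|u\|\le1$,
$$\mathbb E\big[\delta_w(u)^2\mathbf 1_{\mathcal E}\big]\ge\tfrac12-C\eta-\tfrac2d\ge\tfrac14 .$$
By (A9) and (A12),
$$\big(M\,\mathbb E[L(w)\mathbf 1_{\mathcal E}]\big)^{1/2}\ge\lambda/4-9\lambda^2\ge\lambda/8,$$
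which proves the first claim. For a covariance estimator, take $w=\hat\Sigma\mu$, which is a function of the transcript because $\mu$ is fixed. Then (A12) gives $\|\hat\Sigma-\Sigma\|\ge\lambda\,\delta_w(u)/2$, and the second claim follows. □
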